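# Multi-Agent Off-Policy TD Learning: A Short Proof of the Finite-Time Bounds for Decentralized TDC

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhou and Chen showed that two decentralized TD with correction (TDC) algorithms reach accuracy $\epsilon$ with $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ Markovian samples and $\mathcal O(\ln\epsilon^{-1})$ exchanges of model parameters. We give a short, self-contained proof of both of their finite-time theorems. The interaction of the two timescales is handled by one deterministic inequality that allows arbitrary update errors, and probability enters through one second-moment bound. The same inequality covers exact and inexact importance sampling. We recover the original bounds with their explicit constants, over their whole range of hyperparameters. The argument also removes the learning-rate ratio $\beta/\alpha$ from the required batch size and from the sampling error.

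## 1 Introduction

In multi-agent off-policy evaluation, a network of agents estimates the value of a target policy from a trajectory generated by other policies. Chen, Zhou and Chen [1] proposed two decentralized mini-batch versions of TDC [3] for this task. The first uses the exact global importance sampling ratio, and the second estimates it by local averaging. For both, they proved linear convergence to a neighborhood of the solution.

Their proof expands the squared parameter error and the squared tracking error. This produces inner products between iterates and biased update directions. To control these, [1] derives ten moment estimates and four drift inequalities, and combines them under seventeen restrictions on the hyperparameters. A second, longer calculation treats the inexact ratios. This raises two questions.

- *Q1: Can the same bounds be proved without estimating those inner products?*
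- *Q2: Can one argument serve both algorithms?*

The answer to both is yes.

### 1.1 Our Contributions

We write each error recursion as a contraction plus an input, and square it by convexity. No inner product between an iterate and an update direction appears.

- **One deterministic inequality.** The two timescale analysis reduces to inequality (12), which holds for arbitrary update errors. The motion of the tracking target is part of the input and needs no separate estimate.
- **One probabilistic estimate.** We use only the second moment of a Markovian average, applied to each update direction as a whole.
- **One argument for both algorithms.** Inexact ratios add one more error to (12). The consensus bounds hold on every sample path and do not depend on the convergence analysis.

Three conditions on $\alpha,\beta,N$ suffice. Appendix B and the short Lemma F.1 prove the main theorem, and Appendix D and Lemma F.2 extend it to inexact ratios. Appendices C and E only compare constants and count operations. No result of [1] is assumed.

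### 1.2 Related Works

**Centralized policy evaluation.** The closest argument is that of Xu and Liang [4] for single-agent mini-batch TDC. They derive separate recursions in expectation for the two errors and add them with equal weights. Like [1], they need a batch size of order at least $\beta/\alpha$. The pathwise calculation in Step 1 of Appendix B replaces those recursions. Single-sample two timescale methods with Markovian noise are analyzed in [8, 9]. For i.i.d. data, Li et al. [10] use the contractivity of population TDC.

Our ingredients are known. The tracking coordinate appears in Konda and Tsitsiklis [6], and Doan [7] weights it by the ratio of the learning rates. Controlling Markovian noise by a mini-batch second moment is due to Xu, Wang and Liang [5], and we reprove their bound. Inequality (12) is an input-to-state stability estimate in the sense of Sontag [12]. Mitra [11] also treats Markovian noise as a disturbance, for single timescale TD. Our contribution is the arrangement of these tools that makes the drift estimates unnecessary.

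**Decentralized policy evaluation.** Separating the network average from the consensus error is standard, and we follow [1, 13] in doing so. The journal version [2] of [1] makes the dependence of the complexities on the network explicit. The statements reproved here are those of [1].

## 2 Policy Evaluation in Multi-Agent RL

There are $M$ agents with finite action sets and a common finite state space. In state $s_i$, agent $m$ draws $a_i^{(m)}$ from its behavior policy $\pi_b^{(m)}(\cdot|s_i)$. The joint action $a_i$ produces the next state $s_{i+1}\sim P(\cdot|s_i,a_i)$ and the rewards $R_i^{(m)}=R^{(m)}(s_i,a_i,s_{i+1})$.

The agents want the value of their average reward under target policies $\pi^{(m)}$, with discount factor $\gamma\in(0,1]$. They approximate it by $\theta^\top\phi(s)$ with $\theta\in\mathbb R^d$, and they communicate through a weight matrix $V\in\mathbb R^{M\times M}$.

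## 3 Two Timescale Decentralized TDC

The local and global importance sampling ratios are
$$\rho^{(m)}(s,a^{(m)})=\frac{\pi^{(m)}(a^{(m)}|s)}{\pi_b^{(m)}(a^{(m)}|s)},\qquad \rho(s,a)=\prod_{m}\rho^{(m)}(s,a^{(m)}).$$
Write $\rho_i^{(m)},\rho_i$ for their values at sample $i$, and $\phi_i=\phi(s_i)$. Set
$$A_i=\rho_i\phi_i(\gamma\phi_{i+1}-\phi_i)^\top,\quad B_i=-\gamma\rho_i\phi_{i+1}\phi_i^\top,\quad C_i=-\phi_i\phi_i^\top,\quad b_i^{(m)}=\rho_iR_i^{(m)}\phi_i .$$

**Algorithm 1 (exact ratios).** Start from fixed vectors $\theta_0^{(m)},w_0^{(m)}$. For $t=0,\dots,T-1$, with $i$ ranging over $tN,\dots,(t+1)N-1$, update
$$
\begin{aligned}
\theta_{t+1}^{(m)}&=\sum_jV_{mj}\theta_t^{(j)}+\frac\alpha N\sum_i\big(A_i\theta_t^{(m)}+b_i^{(m)}+B_iw_t^{(m)}\big),\\
w_{t+1}^{(m)}&=\sum_jV_{mj}w_t^{(j)}+\frac\beta N\sum_i\big(A_i\theta_t^{(m)}+b_i^{(m)}+C_iw_t^{(m)}\big).
\end{aligned}\tag{1}
$$
Then perform $T'$ rounds of $\theta_{t+1}^{(m)}=\sum_jV_{mj}\theta_t^{(j)}$.

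**Algorithm 2 (inexact ratios).** The agents average their log-ratios for $L$ rounds. Agent $m$ then runs Algorithm 1 with $\rho_i$ replaced by
$$\widehat\rho_i^{(m)}=\exp\Big(M\sum_j(V^L)_{mj}\ln\rho_i^{(j)}\Big).$$

## 4 Finite-Time Analysis of Decentralized TDC

Let $\mu$ be the stationary state distribution under the behavior policies. Let $A,B,C,b$ be the stationary means of $A_i,B_i,C_i$ and $\overline b_i=\frac1M\sum_mb_i^{(m)}$. The assumptions are those of [1].

**Assumption 1.** For some $\nu>0$ and $\delta\in(0,1)$, we have $d_{TV}(\mathbb P(s_i\in\cdot\,|s_0=s),\mu)\le\nu\delta^i$ for all $s$ and all $i\ge0$.

**Assumption 2.** $A$ and $C$ are nonsingular.

**Assumption 3.** $\|\phi(s)\|\le1$ for every $s$.

**Assumption 4.** Rewards are at most $R_{\max}$ in absolute value. All local and global ratios are at most $\rho_{\max}$.

**Assumption 5.** $V$ is doubly stochastic, with second largest singular value $\sigma_2<1$.

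The solution is $\theta^*=-A^{-1}b$. As in [1], put
$$\lambda_1=-\lambda_{\max}(A^\top C^{-1}A)>0,\qquad\lambda_2=-\lambda_{\max}(C)>0,$$
$$\Omega_A=(1+\gamma)\rho_{\max},\qquad\Omega_b=\rho_{\max}R_{\max},\qquad c_{\rm var}=\frac{8(\nu+1-\delta)}{1-\delta}.$$
We also use
$$\kappa=\frac{\Omega_A}{\lambda_2},\qquad\tau=\frac{\lambda_1\lambda_2}{\Omega_A^2},\qquad G=\Omega_A\|\theta^*\|+\Omega_b .$$
Our conditions on the hyperparameters are
$$0<\beta\le\frac{1-\sigma_2}{2(\Omega_A+1)},\qquad0<\alpha\le\frac{\tau\beta}{7\kappa^2},\qquad N\ge\frac{1080\,c_{\rm var}\kappa^2}{\tau^2}.\tag{2}$$

Let $\overline\theta_t,\overline w_t$ be the averages over agents, and let $w_t^*=-C^{-1}(A\overline\theta_t+b)$. Let $\Theta_t,W_t$ be the matrices whose rows are the local parameters, and let $\Delta=I-\frac1M\mathbf 1\mathbf 1^\top$. The initial errors are
$$e_0=\|\overline\theta_0-\theta^*\|^2+\|\overline w_0-w_0^*\|^2,\qquad d_0=\|\Delta\Theta_0\|_F^2+\|\Delta W_0\|_F^2 .$$

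### 4.1 Analysis of Algorithm 1

**Theorem 1.** *Under Assumptions 1–5 and (2), Algorithm 1 satisfies*
$$\mathbb E\|\overline\theta_T-\theta^*\|^2\le\Big(1-\frac{\alpha\lambda_1}2\Big)^Te_0+\frac{60\,c_{\rm var}\kappa^2G^2}{\lambda_1^2N}.\tag{3}$$
*On every sample path and for every agent $m$,*
$$\|\theta_{T+T'}^{(m)}-\overline\theta_T\|\le\sigma_2^{T'}\Big(\sqrt{d_0}+\frac{3\beta\Omega_b\sqrt M}{1-\sigma_2}\Big).\tag{4}$$

The next proposition shows that this contains Theorem 1 and Proposition 1 of [1]. Numbered constants $c_k$ always denote those of [1], and are recalled where they are used.

**Proposition 1.** *The hypotheses of [1, Theorem 1] imply (2), and under them*
$$\mathbb E\|\overline\theta_T-\theta^*\|^2\le\Big(1-\frac{\alpha\lambda_1}4\Big)^Te_0+\frac{12c_4\beta}{\lambda_1N\alpha},\qquad\mathbb E\|\theta_{T+T'}^{(m)}-\overline\theta_T\|^2\le\sigma_2^{2T'}c_{12}^2 .$$
*For fixed $\alpha,\beta$ satisfying (2), every agent attains mean-square error $\epsilon$ with $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ samples, $\mathcal O(\ln\epsilon^{-1})$ rounds of parameter exchange and $\mathcal O(M\ln\epsilon^{-1})$ rounds of ratio exchange.*

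### 4.2 Analysis of Algorithm 2

**Assumption 6.** All local and global ratios are at least $\rho_{\min}>0$.

Put $\ell=\ln(\rho_{\max}/\rho_{\min})$ and
$$\eta=\rho_{\max}^2M\sigma_2^L\ell,\qquad h_t=\Big(\frac32\Big)^t\Big(R_{\max}+(1+\gamma)\max_m\|\theta_0^{(m)}\|+\max_m\|w_0^{(m)}\|\Big).$$
Here $\eta$ will bound the error in the ratios, and $h_t$ will bound the TD errors.

**Theorem 2.** *Under Assumptions 1–6, (2) and $M\sigma_2^L\le1$, Algorithm 2 satisfies*
$$\mathbb E\|\overline\theta_T-\theta^*\|^2\le\Big(1-\frac{\alpha\lambda_1}2\Big)^Te_0+\frac{120\,c_{\rm var}\kappa^2G^2}{\lambda_1^2N}+\frac{30\alpha\kappa^2}{\lambda_1}\eta^2h_T^2.\tag{5}$$
*On every sample path and for every agent $m$,*
$$\|\theta_{T+T'}^{(m)}-\overline\theta_T\|^2\le\sigma_2^{2T'}\Big(d_0+\frac{16M\beta^2\Omega_b^2}{(1-\sigma_2)^2}+\frac{8M\beta^2}{1-\sigma_2}\eta^2h_T^2\Big).\tag{6}$$

Theorem 2 of [1] uses the stronger condition $M^{3/2}\sigma_2^L\le1$. That condition is not displayed in its statement, but the end of its proof includes it through Lemma F.4 of [1]. Some lower bound on $L$ is necessary, as the remark in Appendix E shows.

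**Proposition 2.** *The hypotheses of [1, Theorem 2], including its condition on $L$, imply those of Theorem 2. Under them,*
$$\mathbb E\|\overline\theta_T-\theta^*\|^2\le\Big(1-\frac{\alpha\lambda_1}6\Big)^Te_0+\frac{18c_9\beta}{\lambda_1N\alpha}+\beta\sigma_2^{2L}\Big(c_{10}3^T+\frac{c_{11}}{\lambda_1\alpha}\Big),$$
$$\mathbb E\|\theta_{T+T'}^{(m)}-\overline\theta_T\|^2\le\sigma_2^{2T'}\Big(d_0+\frac{3c_{19}\beta^2}{1-\sigma_2^2}+c_{20}\beta^2\sigma_2^{2L}3^T\Big).$$
*The sample and parameter-exchange complexities are as in Proposition 1, and the ratios need $\mathcal O(\ln^2\epsilon^{-1})$ rounds.*

## 5 Conclusion

Both finite-time theorems of [1] follow from the stability of the mean TDC iteration under arbitrary errors. Mini-batching makes the sampling errors small in mean square, and local averaging makes the ratio errors small on every path. Nothing else about these errors is needed.

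# Appendix

## A Notations and Elementary Facts

Unmarked matrix norms are operator norms. Assumptions 3 and 4 give
$$\|A_i\|\le\Omega_A,\qquad\|B_i\|\le\Omega_A/2,\qquad\|C_i\|\le1,\qquad\|b_i^{(m)}\|\le\Omega_b,$$
and these bounds pass to averages. Given the state, each ratio has mean one. Hence $\rho_{\max}\ge1$ and $A^\top+B=-\mathbb E_\mu[\rho_i\phi_i\phi_i^\top]=C$.

Define $K=C^{-1}A$ and the positive definite matrix $H=-A^\top C^{-1}A$. Then $A-BK=(C-B)K=-H$, and
$$\lambda_2\le1\le\Omega_A\le\kappa,\qquad\|K\|\le\kappa,\qquad\lambda_1\le\|H\|\le\kappa\Omega_A=\lambda_1/\tau .$$
In particular $\tau\le1$, so (2) gives $\alpha\kappa^2\le\beta\le1$. Thus the eigenvalues of $\alpha H$ and $-\beta C$ lie in $(0,1]$.

The matrix $V$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$, where its norm is $\sigma_2$. Also $\Delta V^n=V^n\Delta=V^n-\frac1M\mathbf 1\mathbf 1^\top$. We therefore have three contractions:
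$$\|I-\alpha H\|\le1-\alpha\lambda_1,\qquad\|I+\beta C\|\le1-\beta\lambda_2,\qquad\|V^n\Delta\|\le\sigma_2^n.\tag{7}$$
Finally, convexity of the square gives, for real $p,q$ and $0<r\le1$,
$$\big((1-r)p+q\big)^2\le(1-r)p^2+q^2/r.\tag{8}$$

## B Proof of Theorem 1

**Step 1: arbitrary update errors.** Suppose that, for some vectors $\xi_t,\zeta_t$,
$$
\begin{aligned}
\overline\theta_{t+1}&=\overline\theta_t+\alpha(A\overline\theta_t+b+B\overline w_t+\xi_t),\\
\overline w_{t+1}&=\overline w_t+\beta(A\overline\theta_t+b+C\overline w_t+\zeta_t).
\end{aligned}\tag{9}
$$
In the coordinates $x_t=\overline\theta_t-\theta^*$ and $z_t=\overline w_t-w_t^*=\overline w_t+Kx_t$, this reads
$$
\begin{aligned}
x_{t+1}&=(I-\alpha H)x_t+\alpha u_t,&u_t&=Bz_t+\xi_t,\\
z_{t+1}&=(I+\beta C)z_t+\beta v_t,&v_t&=\zeta_t+\tfrac\alpha\beta K(u_t-Hx_t).
\end{aligned}
$$
The triangle inequality, (7) and (8) give
$$
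\begin{aligned}
\|x_{t+1}\|^2&\le(1-\alpha\lambda_1)\|x_t\|^2+\tfrac\alpha{\lambda_1}\|u_t\|^2,\\
\|z_{t+1}\|^2&\le(1-\beta\lambda_2)\|z_t\|^2+\tfrac\beta{\lambda_2}\|v_t\|^2.
\end{aligned}\tag{10}
$$
Define
$$\Psi_t=\|x_t\|^2+\frac{4\alpha}{\tau\beta}\|z_t\|^2,\qquad Q_t=\lambda_1^2\|x_t\|^2+4\Omega_A^2\|z_t\|^2 .$$
By (2), the weight $4\alpha/(\tau\beta)$ is at most $\kappa^{-2}\le\min\{1,\Omega_A^2/\lambda_1^2\}$. Hence
$$\Psi_0\le e_0,\qquad\lambda_1^2\Psi_t\le Q_t.\tag{11}$$
Adding the two lines of (10) with this weight yields
$$\frac{\lambda_1}\alpha(\Psi_{t+1}-\Psi_t)\le-Q_t+\|u_t\|^2+4\kappa^2\|v_t\|^2 .$$

Since $\alpha\kappa^2/\beta\le\tau/7$ and $\tau\|H\|\le\lambda_1$, we have $\kappa\|v_t\|\le\kappa\|\zeta_t\|+\frac17\|u_t\|+\frac17\lambda_1\|x_t\|$. Therefore
$$4\kappa^2\|v_t\|^2\le12\kappa^2\|\zeta_t\|^2+\tfrac14\|u_t\|^2+\tfrac14\lambda_1^2\|x_t\|^2 .$$
Also $\|u_t\|^2\le\frac12\Omega_A^2\|z_t\|^2+2\|\xi_t\|^2$. Substituting both bounds gives
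$$\boxed{\ \frac{\lambda_1}\alpha(\Psi_{t+1}-\Psi_t)\le-\frac34Q_t+3\|\xi_t\|^2+12\kappa^2\|\zeta_t\|^2.\ }\tag{12}$$

**Step 2: sampling errors.** Averaging (1) over the agents gives (9), where $\xi_t$ and $\zeta_t$ are the batch averages of
$$A_i\overline\theta_t+\overline b_i+B_i\overline w_t\qquad\text{and}\qquad A_i\overline\theta_t+\overline b_i+C_i\overline w_t$$
minus their stationary means. For every transition, both displayed vectors have norm at most
$$U_t:=\Omega_A(\|\overline\theta_t\|+\|\overline w_t\|)+\Omega_b\le G+\frac{2\lambda_1}\tau\|x_t\|+\Omega_A\|z_t\| .$$
By Cauchy–Schwarz, $U_t^2\le2G^2+9Q_t/\tau^2$.

Condition on the trajectory up to $s_{tN}$, which fixes $\overline\theta_t$ and $\overline w_t$. Lemma F.1 bounds the conditional second moments of $\xi_t$ and $\zeta_t$ by $c_{\rm var}U_t^2/N$. The condition on $N$ in (2) then gives
$$\mathbb E\big[3\|\xi_t\|^2+12\kappa^2\|\zeta_t\|^2\big]\le\frac{15c_{\rm var}\kappa^2}N\,\mathbb EU_t^2\le\frac18\mathbb EQ_t+\frac{30c_{\rm var}\kappa^2G^2}N.\tag{13}$$
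All expectations are finite, since each iterate takes finitely many values. By (11)–(13),
$$\mathbb E\Psi_{t+1}\le\Big(1-\frac{\alpha\lambda_1}2\Big)\mathbb E\Psi_t+\frac\alpha{\lambda_1}\cdot\frac{30c_{\rm var}\kappa^2G^2}N .$$
Iterating, and using $\|x_T\|^2\le\Psi_T$ and $\Psi_0\le e_0$, proves (3).

**Step 3: consensus.** Put $Y_t=[\Theta_t\ \ W_t]$. Then (1) is $Y_{t+1}=VY_t+Y_tJ_t^\top+Z_t$, where
$$J_t=\frac1N\sum_i\begin{pmatrix}\alpha A_i&\alpha B_i\\\beta A_i&\beta C_i\end{pmatrix}$$
and row $m$ of $Z_t$ is the batch average of $(\alpha b_i^{(m)},\beta b_i^{(m)})$. Summing the squared norms of the blocks and using $\alpha\Omega_A\le\beta$, we get
$$\|J_t\|\le\beta\sqrt{\Omega_A^2+3}\le\beta(\Omega_A+1)\le\tfrac{1-\sigma_2}2 .$$
Multiplying the recursion by $\Delta$ and using (7) therefore gives
$$\|\Delta Y_{t+1}\|_F\le\tfrac{1+\sigma_2}2\|\Delta Y_t\|_F+\beta\sqrt{2M}\,\Omega_b.\tag{14}$$
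The vector $\theta_{T+T'}^{(m)}-\overline\theta_T$ is row $m$ of $V^{T'}\Delta\Theta_T$, so
$$\|\theta_{T+T'}^{(m)}-\overline\theta_T\|\le\sigma_2^{T'}\|\Delta Y_T\|_F.\tag{15}$$
Iterating (14) from $\|\Delta Y_0\|_F=\sqrt{d_0}$ proves (4). ∎

## C Proof of Proposition 1

Let $\Gamma=\|C^{-1}\|_F\ge1/\lambda_2$. The relevant constants of [1] are
$$c_2=\frac{14c_{\rm var}(1+\Gamma^2)\Omega_A^2}{\lambda_2},\qquad c_3=\frac{40\Omega_A^4\Gamma^2(1+\gamma^2\rho_{\max}^2\Gamma^2)}{\lambda_2},$$
$$c_4=\frac{14c_{\rm var}(1+\Gamma^2)(\Omega_A^2\|\theta^*\|^2+\Omega_b^2)}{\lambda_2},\qquad c_{12}=\|\Delta\Theta_0\|_F+\|\Delta W_0\|_F+\frac{4\beta\Omega_b\sqrt M}{1-\sigma_2}.$$
The hypotheses of either theorem of [1] imply our condition on $\beta$, as well as $\alpha\le\beta\lambda_1/(8c_3)$ and $N\ge8\beta c_2/(\alpha\lambda_1)$. The last two give
$$\frac\beta\alpha\ge\frac{320\kappa^2}\tau,\qquad N\ge\frac{112c_{\rm var}}\tau\cdot\frac\beta\alpha\ge\frac{35840\,c_{\rm var}\kappa^2}{\tau^2}.$$
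So (2) holds. Since $c_4\ge7c_{\rm var}G^2$ and $\tau\le\lambda_1$,
$$\frac{12c_4\beta}{\lambda_1N\alpha}\ge\frac{26880\,c_{\rm var}\kappa^2G^2}{\lambda_1^2N}.\tag{16}$$
Thus (3) implies the first bound. The bracket in (4) is at most $c_{12}$, which gives the second.

For the complexities, choose $N=\mathcal O(\epsilon^{-1})$ and $T,T'=\mathcal O(\ln\epsilon^{-1})$ so that the bound (3) and the square of the bound (4) are each at most $\epsilon/4$. Then $\mathbb E\|\theta_{T+T'}^{(m)}-\theta^*\|^2\le\epsilon$. The algorithm uses $NT$ samples, $T+T'$ parameter exchanges and at most $MT$ rounds to broadcast the ratios. ∎

## D Proof of Theorem 2

By Lemma F.2, $\widehat\rho_i^{(m)}\le\rho_{\max}^2$ and $|\widehat\rho_i^{(m)}-\rho_i|\le\eta$.

**Step 1: the size of the new errors.** We show by induction that, for all $m$ and $t\le T$,
$$R_{\max}+(1+\gamma)\|\theta_t^{(m)}\|\le h_t,\qquad\|w_t^{(m)}\|\le\rho_{\max}h_t.\tag{17}$$
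This holds at $t=0$. Assume it at $t$. In the $w$-update, the ratio multiplies
$$g=\big(R_i^{(m)}+(\gamma\phi_{i+1}-\phi_i)^\top\theta_t^{(m)}\big)\phi_i,$$
which has norm at most $h_t$. In the $\theta$-update it multiplies $g-\gamma\phi_{i+1}\phi_i^\top w_t^{(m)}$, which has norm at most $(1+\gamma\rho_{\max})h_t\le\Omega_Ah_t$.

Mixing by $V$ does not increase the largest local norm. So at time $t+1$ the two left sides of (17) are at most
$$(1+\alpha\Omega_A^3)h_t\qquad\text{and}\qquad(1+\beta+\beta\rho_{\max})\rho_{\max}h_t .$$
Both factors in parentheses are at most $1+\beta(\Omega_A+1)\le3/2$. This proves (17).

It follows that Algorithm 2 is (1) with additional terms $\alpha p_t^{(m)}$ and $\beta q_t^{(m)}$ in its two lines, where
$$\|p_t^{(m)}\|\le\Omega_A\eta h_t,\qquad\|q_t^{(m)}\|\le\eta h_t .$$

**Step 2: the average.** Now (9) holds with errors $\xi_t+\overline p_t$ and $\zeta_t+\overline q_t$. Here $\overline p_t,\overline q_t$ are averages over agents, and $\xi_t,\zeta_t$ are the sampling errors of Appendix B at the present iterates. They still satisfy (13), which used only that the iterates are determined by the past. Apply (12) and $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ to obtain
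$$\mathbb E\Psi_{t+1}\le\Big(1-\frac{\alpha\lambda_1}2\Big)\mathbb E\Psi_t+\frac\alpha{\lambda_1}\Big(\frac{60c_{\rm var}\kappa^2G^2}N+30\kappa^2\eta^2h_t^2\Big).$$
Since $\sum_{t<T}h_t^2\le h_T^2$, iteration proves (5).

**Step 3: consensus.** The additional terms change each row of $Z_t$ by at most $\sqrt2\beta\eta h_t$ in norm. So (14) holds with $\Omega_b+\eta h_t$ in place of $\Omega_b$. Squaring it by (8) gives
$$\|\Delta Y_{t+1}\|_F^2\le\frac{1+\sigma_2}2\|\Delta Y_t\|_F^2+\frac{8M\beta^2}{1-\sigma_2}\big(\Omega_b^2+\eta^2h_t^2\big).$$
Iterating and applying (15) proves (6). ∎

## E Proof of Proposition 2

Appendix C gives (2) and (16), and $M^{3/2}\sigma_2^L\le1$ implies $M\sigma_2^L\le1$. Put $\vartheta=1+\ell/\sqrt{\rho_{\min}}$. The definitions in [1, Appendix A] give $c_9=2c_4$, $c_{11}\ge0$ and
$$c_{\rm para}=\max_m\|\theta_0^{(m)}\|+\max_m\|w_0^{(m)}\|+\frac{2\vartheta\Omega_b}{\vartheta\Omega_A+1}\ \ge\ \frac{h_0}{1+\gamma}.$$
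Dropping nonnegative terms from the remaining definitions, and using $\rho_{\min}\le1$, gives
$$c_{10}\ge\frac{156M^2\Omega_A^2\ell^2c_{\rm para}^2}{\lambda_2},\qquad c_{19}\ge\frac{24M^2\Omega_b^2}{1-\sigma_2^2},\qquad c_{20}\ge\frac{3M^2\Omega_A^2\lambda_2c_{10}}{1-\sigma_2^2}.$$
Consequently
$$\eta^2h_T^2\le\tfrac1{156}\Omega_A^2\lambda_2c_{10}\,\sigma_2^{2L}3^T.\tag{18}$$

We now compare term by term.

- By (16), the second term of (5) is at most $18c_9\beta/(\lambda_1N\alpha)$.
- By (2), $30\alpha\kappa^2/\lambda_1\le5\beta/\Omega_A^2$. With (18), the third term of (5) is at most $\beta c_{10}\sigma_2^{2L}3^T$.
- Since $1-\sigma_2^2\le2(1-\sigma_2)$, the second term in the bracket of (6) is at most $3c_{19}\beta^2/(1-\sigma_2^2)$.
- By the same inequality and (18), the third term in that bracket is at most $c_{20}\beta^2\sigma_2^{2L}3^T$.

For the complexities, take $N=\mathcal O(\epsilon^{-1})$ and $T=\mathcal O(\ln\epsilon^{-1})$. A choice $L=\mathcal O(T+\ln\epsilon^{-1})$ then ensures $M\sigma_2^L\le1$ and makes the bound (5) at most $\epsilon/4$. A choice $T'=\mathcal O(\ln\epsilon^{-1})$ does the same for (6). The ratios use $LT=\mathcal O(\ln^2\epsilon^{-1})$ rounds. ∎

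**Remark (a condition on $L$ is necessary).** Take one state, $\phi=1$, $\gamma=\frac12$, zero rewards and $V=\frac12(I+\frac1M\mathbf 1\mathbf 1^\top)$. Let agent 1 have ratio $\frac32$ or $\frac12$ with equal probability, and let the other agents be on-policy. With $\theta_0^{(m)}=1$, $w_0^{(m)}=0$ and $L=T=1$, we have $\theta^*=0$ and
$$\mathbb E\,\overline\theta_1\le1-\frac\alpha{4M}\Big(\frac32\Big)^{(M+1)/2}.$$
The conditions of [1] on $\alpha,\beta,N$ allow $\alpha$ of order $M^{-1/2}$. The mean-square error is then exponential in $M$, while the first bound of Proposition 2 is polynomial in $M$.

## F Supporting Lemmas

**Lemma F.1** (cf. [5]). *Let $f(s,a,s')$ be vector-valued, with $\|f\|\le U$ and stationary mean $\overline f$. Under Assumption 1, from any initial state,*
$$\mathbb E\Big\|\frac1N\sum_{i=0}^{N-1}f(s_i,a_i,s_{i+1})-\overline f\Big\|^2\le\frac{c_{\rm var}U^2}N .$$

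*Proof.* Let $X_i=f(s_i,a_i,s_{i+1})-\overline f$, so that $\|X_i\|\le2U$. For $j<i$, condition on the trajectory up to $s_{j+1}$. This fixes $X_j$, and by Assumption 1 the conditional mean of $X_i$ has norm at most $2U\nu\delta^{i-j-1}$. Hence $\mathbb E\langle X_j,X_i\rangle\le4U^2\nu\delta^{i-j-1}$, and
$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le4NU^2+\frac{8NU^2\nu}{1-\delta}\le c_{\rm var}NU^2 .\qquad∎$$

**Lemma F.2.** *Under Assumptions 4–6 and $M\sigma_2^L\le1$, we have $\widehat\rho_i^{(m)}\le\rho_{\max}^2$ and $|\widehat\rho_i^{(m)}-\rho_i|\le\eta$.*

*Proof.* Let $y_j=\ln\rho_i^{(j)}$, with positive and negative parts $y_j^\pm$. Local ratios have mean one, so at state $s_i$ every agent has an action of ratio at least one. Switch each agent with $y_j<0$ to such an action. The resulting global ratio is at least $\exp\sum_jy_j^+$, so $\sum_jy_j^+\le\ln\rho_{\max}$. Symmetrically, $\sum_jy_j^-\le\ln(1/\rho_{\min})$. Thus $\sum_j|y_j|\le\ell$.

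By (7), each weight $M(V^L)_{mj}$ is within $M\sigma_2^L\le1$ of one. Therefore
$$\ln\widehat\rho_i^{(m)}\le2\ln\rho_{\max},\qquad|\ln\widehat\rho_i^{(m)}-\ln\rho_i|\le M\sigma_2^L\ell .$$
The exponential is $\rho_{\max}^2$-Lipschitz on $(-\infty,2\ln\rho_{\max}]$, which gives the second claim. ∎
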